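# Log-Concave Sampling with Advice: A Polynomial Lower Bound After Preprocessing

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether preprocessing can make sampling from a strongly log-concave distribution $\nu\propto e^{-f}$ on $\mathbb R^d$ cheap. The sampler receives an arbitrary string of $2^B$ bits about $f$, such as a preconditioner or a trained generative model. It may then make $2^B$ queries, each of which exactly minimizes $f$ plus a convex function of its choice. We prove that it still needs $\Omega(\kappa^{1/4}/\sqrt B)$ adaptive rounds when $d$ is polynomially large in the condition number $\kappa$. In particular, $d^{\Omega(1)}$ rounds are necessary even with $2^{d^{\Omega(1)}}$ bits of advice. We also show that the cost per sample stays polynomial when many samples are drawn together, and we deduce a lower bound for convex bodies.

## 1 Introduction

A distribution is rarely sampled only once. When many samples are needed, one usually invests first in learning the target. One may estimate its covariance [HL], fit a transport map [PM18, H+19], or train a generative model [N+19], and then correct the learned approximation using a few evaluations of the potential. The hope is that ill-conditioning is paid for only once.

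In this paper we study whether this hope is justified in the worst case. Let $\mathcal F(d,\kappa)$ be the set of $C^2$ functions $f\colon\mathbb R^d\to\mathbb R$ with $I\preceq\nabla^2f\preceq\kappa I$, and let $\nu_f\propto e^{-f}$. The question is:

> After unlimited preprocessing of $f$ into a summary of polynomial size, can one sample from $\nu_f$ with polylogarithmically many queries?

For optimization the answer is yes, since one can store the minimizer. It is also yes for Gaussian targets, since one can store the mean and covariance.

This matters for the theory of lower bounds. To isolate the intrinsic difficulty of sampling, Chewi, de Dios Pont, Li, Lu and Narayanan [C+23] give the sampler the mode, and they prove that $\Omega(\min\{\sqrt\kappa,d\})$ gradient queries are still needed. Their hard targets are Gaussian. The bound therefore disappears once the covariance is known or one Hessian is evaluated, and it does not grow with the number of samples.

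We answer the question negatively, even for a much stronger oracle. A query is a convex function $q$. The answer is the exact minimizer of $f+q$, together with the value, gradient and Hessian of $f$ there. Queries in the same *round* are made in parallel. The summary, or *advice*, is an arbitrary function of $f$. Our main result is the following; Section 2.1 describes the model in full.

**Theorem 1.** *There are universal constants $c,C>0$ with the following property. Let $\kappa\ge2$ and $d\ge\kappa^C$, and let $B\ge\log_2d$ be an integer. Suppose a sampler uses $2^B$ bits of advice and at most $2^B$ queries, and that for every $f\in\mathcal F(d,\kappa)$ its output law is within total variation (TV) distance $\frac12$ of $\nu_f$. Then its number of rounds is at least*
$$r=\Big\lfloor \frac{c\,\kappa^{1/4}}{\sqrt B}\Big\rfloor. \tag{1}$$

For polynomial advice and polynomially many queries, the bound is $\Omega(\kappa^{1/4}/\sqrt{\log d})$. Taking $\kappa=d^{1/C}$ and $B=\lceil\kappa^{1/4}\rceil$ gives the following.

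**Corollary 1.** *There is $c'>0$ such that, for all large $d$, strongly log-concave sampling with condition number at most $d$ requires $d^{c'}$ rounds, even with $2^{d^{c'}}$ bits of advice and $2^{d^{c'}}$ queries.*

Our second result, Theorem 2, shows that $K\le2^B$ independent samples require $Kr/2$ queries, however the work is shared among them.

| Result | Oracle | Setting | Lower bound |
|---|---|---|---|
| [C+23] | first order | one sample, mode known | $\Omega(\min\{\sqrt\kappa,d\})$ queries |
| [O26] | first order | one sample, mode known, $\kappa=2$ | $\Omega(\log d)$ queries |
| Theorem 1 | convex minimization | one sample, any $2^B$ bits known | $\Omega(\kappa^{1/4}/\sqrt B)$ rounds |
| Theorem 2 | convex minimization | $K\le 2^B$ samples | $\Omega(K\kappa^{1/4}/\sqrt B)$ queries |

*Table 1: Lower bounds for strongly log-concave sampling in high dimension.*

Several recent works study samplers without advice. Dogariu [D26] proves sharp lower bounds on parallel depth at fixed $\kappa$. Zhou and Suzuki [ZS26] prove first-order lower bounds by hiding information in Gaussian random fields, which our construction also uses. Regarding upper bounds, $d^{o(1)}$ queries suffice when $\kappa=2$ [O26], so Corollary 1 fails for such well-conditioned targets. From a warm start, the dependence on $\kappa$ can be reduced to $\sqrt\kappa$ [CCLZ26]. We know of no earlier polynomial lower bound for log-concave sampling that allows arbitrary polynomial advice, even for gradient queries.

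Our hard potential is a chain in the style of Nesterov [N04]. Its links have flat regions, as in Woodworth and Srebro [WS16], so a link is invisible until it is stretched. A chain along fixed hidden directions could be stored in the advice. We therefore build it from random fields that renew themselves over short distances. A sampler must then either discover the chain link by link at a new location, or carry its knowledge there in many short steps.

The fields use random projections and grids, as in locality-sensitive hashing [DIIM04]. To remove the advice, we run the sampler many times and take a union bound over advice strings. This is the multi-instance method from time–space tradeoffs; see [IK10, CGLQ20].

Section 2 gives the model, the construction and the proof of Theorem 1. Section 3 treats many samples and convex bodies. Section 4 collects standard estimates, Section 5 contains the remaining proofs, and Section 6 discusses open questions.

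## 2 Model and main result

### 2.1 Samplers with advice

A **query** is a proper closed convex function $q\colon\mathbb R^d\to\mathbb R\cup\{+\infty\}$. The oracle returns
$$x=\arg\min(f+q),\qquad f(x),\qquad\nabla f(x),\qquad\nabla^2f(x)$$
as exact real numbers.

A **sampler with $S$ bits of advice** consists of an arbitrary map $f\mapsto a(f)\in\{0,1\}^S$ and a measurable randomized algorithm. The algorithm reads $a(f)$, makes rounds of queries, and outputs a point. Each query may depend on the answers from earlier rounds, and computation is free. The query and round budgets are worst-case. By stopping the algorithm if necessary, we assume it respects them whatever advice and answers it receives.

**Example 1 (Queries).** The convex indicator of a point gives an ordinary second-order query. The choice $q(x)=\|x-y\|^2/(2h)$ gives the proximal step of implicit Langevin methods [P16, K+24], for any step size $h$. Random linear functions give perturb-and-MAP steps [PY11].

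**Example 2 (Advice).** The advice may contain a covariance matrix, a training set, or the weights of a network, in finite precision. Randomized training is also covered. If it produces an accurate sampler with positive probability, we fix one successful outcome as $a(f)$.

For a query $q$, define
$$J(\xi)=\arg\min_x\{\|x\|^2+q(x)-\langle\xi,x\rangle\}.$$
We call $x^0=J(0)$ the **center** of the query. It does not depend on $f$.

### 2.2 The hard distribution

**Parameters.** We may assume $r\ge1$, so $\kappa\ge B^2/c^4$. By taking $c$ small, we may thus assume that $\kappa$ is large and $B\le\sqrt\kappa$. Set
$$M=\Big\lfloor\frac{c_1\kappa^{1/4}}{\sqrt B}\Big\rfloor,\quad N=M\lceil\log\kappa\rceil\le\kappa,\quad n=2^{30B},\quad\delta=2^{-33},\quad\ell=\frac{5\sqrt d}{\delta M}.$$
We choose $c_1$ small, then $C$ large, then $c$ small. Constants in $O(\cdot)$ are universal and do not depend on $c$ or $C$. Hence each of the finitely many quantities of the form $\kappa^{O(1)}d^{-1/4}$ below is as small as we wish.

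Lemma 3 will supply an integer $L=O(\log\kappa)$. For small $c$ we have
$$rL<N,\qquad 2\ell(r+1)\le\sqrt d/20. \tag{2}$$

**Random fields.** We fix matrices given by the next lemma, which is proved in Section 5.1.

**Lemma 1.** *There are $\Pi_1,\dots,\Pi_n\in\mathbb R^{B\times d}$ with $\|\Pi_b\|\le3$ such that every unit vector $u$ satisfies*
$$\frac1n\sum_{b}\|\Pi_bu\|^4\le\frac{4B^2}{d^2},\qquad\#\Big\{b:\|\Pi_bu\|_\infty\le\frac{\delta}{\sqrt d}\Big\}\le d^2.$$

Let $\chi(u)=\frac2{\sqrt5}\cos^3(\pi u/4)$ for $|u|\le2$, and $\chi(u)=0$ otherwise. This function is $C^2$ and $\chi''$ is Lipschitz. For a frequency $\Lambda\ge M$, define
$$G^\Lambda(x)=\frac1{\sqrt n}\sum_{b=1}^n\sum_{k\in\mathbb Z^B}g_{b,k}\,\varphi_{b,k}(x),\qquad\varphi_{b,k}(x)=\prod_{i=1}^B\chi\big(\Lambda(\Pi_bx)_i-k_i\big),$$
where the *coefficients* $g_{b,k}$ are independent standard Gaussians. We call $b$ the *block* of $g_{b,k}$. The coefficient is *active* at $x$ if $\varphi_{b,k}(x)\ne0$. At any point, each block has at most $4^B$ active coefficients.

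Suppose a coefficient is active both at $x$ and at a point within $1/d$ of $p$. Then $\|\Pi_b(x-p)\|_\infty\le4/\Lambda+3/d\le5/M$. By Lemma 1 and the choice of $\ell$,
$$\text{if }\|x-p\|\ge\ell,\text{ then such coefficients lie in at most }d^2\text{ blocks.} \tag{3}$$

**The potential.** For $j=1,\dots,N$, let $s_j$ be a copy of $G^M$ and let $t_j$ be a copy of $G^{M^2}/M$, all independent. We call $(s_j,t_j)$ the $j$-th *layer*.

Starting from $\sigma_N=3\kappa$ and $\tau_{N+1}=0$, define numbers for $j=N,\dots,1$ by
$$\tau_j=\tau_{j+1}+\frac{\sigma_j}M,\qquad\sigma_{j-1}=\sigma_j+7\kappa+\frac{2\tau_j+1}M. \tag{4}$$
Then $\sigma_{j-1}+\tau_j\le(1+3/M)(\sigma_j+\tau_{j+1})+8\kappa$. Since $N/M=\lceil\log\kappa\rceil$, all these numbers are at most $\kappa^{O(1)}$. Also $1\le\tau_j\le H$ for $j\le N$, where $H=\tau_1$.

Fix a $C^2$ function $\rho$ that vanishes on $(-\infty,0]$ and satisfies
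$$0\le\rho''\le1,\qquad\rho'\le H+1,\qquad\rho'(u+1)=u\ \text{ for }1\le u\le H.$$
For example, let $\rho''$ rise linearly from $0$ to $1$ on $[0,2]$, equal $1$ on $[2,H+1]$, and fall linearly to $0$ on $[H+1,H+3]$.

Fix also a smooth cutoff $\omega\colon\mathbb R^d\to[0,1]$ that equals $1$ for $\|x\|\le d^2$ and $0$ for $\|x\|\ge2d^2$, with first and second derivatives of norm $O(d^{-2})$. With $s_0\equiv\sigma_0$, put
$$z_j=s_{j-1}-s_j-t_j-7\kappa,\qquad P_m=\omega\sum_{j\le \min\{m,N\}}\rho(Mz_j),\qquad f_m(x)=\|x\|^2+P_m(x). \tag{5}$$
The hard potential is $f=f_N$. Its truncation $f_m$ depends only on the first $m$ layers. Define
$$\mathcal H=\{x:\|x\|\le d^2,\ s_N(x)\ge2\kappa\}.$$

**Lemma 2.** *With probability at least $0.9$, all of the following hold.*

1. *Every coefficient active somewhere in $\{\|x\|\le3d^2\}$ has magnitude at most $d$. On this ball, every $s_j$ and $t_j$ with $j\ge1$ has magnitude at most $d$ and Hessian norm at most $\kappa^{O(1)}/\sqrt d$, and the Jacobian of $(s_j,t_j)_{j=1}^N$ has operator norm $O(MB)$.*
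2. *For every $m$, we have $f_m\in\mathcal F(d,\kappa)$ and $\sup\|\nabla P_m\|\le R$, where $R=\kappa^{O(1)}\le\ell$ is deterministic.*
3. *We have $\nu_f(\mathcal H)\ge0.99$, and every ball of radius $\sqrt d/10$ has $\nu_f$-measure at most $e^{-d}$.*

We call the coefficients **good** when these properties hold. The proof is in Section 5.3.

The fields $t_j$ separate sampling from optimization. At a random point $t_j$ has size $1/M$, so it cannot absorb much of the stretch $s_{j-1}-s_j$. Under $\nu_f$, the pull of the anchor $s_0$ therefore reaches $s_N$. However, $\nabla t_j$ is as large as $\nabla s_j$. An optimizer moves $t_j$ as easily as $s_j$, so at a minimizer the pull decays geometrically.

### 2.3 Analysis of one query

A **probe of level $m$ at $p$** reveals all coefficients of the first $m$ layers that are active somewhere within distance $1/d$ of $p$. It determines $f_m$ on that ball. After any finite adaptive sequence of probes, the unrevealed coefficients are conditionally independent standard Gaussians.

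**Lemma 3.** *There is an integer $L=O(\log\kappa)$ with the following property. Suppose an adaptive procedure has made at most $2^{5B}$ probes. It then selects a query with center $x^0$ and an integer $0\le m<N$, such that no probe of level greater than $m$ was made within distance $\ell$ of $x^0$. Then there is an event, on which we call the query exceptional, such that:*

1. *Its conditional probability given the history is at most $e^{-\kappa}$.*
2. *It is determined by the history, fresh auxiliary randomness, and a probe of level $N$ at $x^0$.*
3. *If the coefficients are good and the query is not exceptional, then $x^0\notin\mathcal H$, and the oracles for $f$ and $f_{m+L}$ give the same answer.*

*Proof sketch.* The layers beyond $m$ are almost unexplored at $x^0$, so their gradients there are essentially independent and identically distributed Gaussian vectors. To first order, the minimizer $x$ depends on them through one linear combination. Gaussian regression on this combination gives numbers $y_j\ge0$ with $s_j(x)\approx y_j-y_{j+1}$ and $t_j(x)\approx y_j$. A stretched link then forces $3y_j\le y_{j-1}+y_{j+1}$, so $y_j$ decays geometrically. Section 5.4 gives the full proof. ∎

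The next lemma, proved in Section 5.5, lets us answer queries by probing.

**Lemma 4.** *There is a procedure that, given a query and a level $m$, makes at most $d+1$ probes of level $m$, all within distance $R$ of the center. If the coefficients are good, it returns the exact oracle answer for $f_m$.*

### 2.4 Analysis of one run

We simulate several runs of an algorithm in succession, on the same coefficients and with independent random seeds. The advice string is fixed in advance. We treat each output point as the center of a query, namely the indicator of that point, in an extra final round. We assume there are at most $2^{3B}$ centers in total.

Each center of the current run receives a **depth**. Consider the centers within distance $2\ell$ of it that come from earlier rounds or earlier runs. If there are none, its depth is $0$. Otherwise its depth is one more than their largest depth, where centers from earlier runs count as having depth $\infty$.

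We answer a query of depth $h$ using Lemma 4 at level $\min\{(h+1)L,N\}$. When a run ends, we make a probe of level $N$ at each of its centers. The total number of probes is at most $2^{3B}(d+2)\le2^{5B}$.

**Lemma 5.** *For each run $i$ there is an event $F_i$, determined by the history at the end of that run, whose conditional probability given the earlier runs is at most $1/100$. If the coefficients are good and $F_i$ does not occur, then:*

1. *The simulated run coincides with the true run on $f$.*
2. *Within distance $\sqrt d/20$ of any output in $\mathcal H$, there is either a center from an earlier run, or centers from $r+1$ different query rounds of this run.*

*Proof.* Consider a center of depth $h$ with $hL<N$, and the history at the start of its round. Any earlier probe within distance $\ell$ of it belongs to a center within distance $\ell+R\le2\ell$. That center has depth at most $h-1$, so the probe has level at most $hL$. Thus Lemma 3 applies with $m=hL$.

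Let $F_i$ be the event that one of these queries is exceptional. We add their auxiliary randomness to the history at the end of the run. Together with the final probes, it determines $F_i$. The conditional probability of $F_i$ is at most $2^{3B}e^{-\kappa}\le1/100$.

Suppose the coefficients are good and $F_i$ does not occur. Queries with $hL<N$ are answered correctly by Lemmas 3 and 4. All other queries are answered using $f$ itself. Induction over the rounds proves the first claim.

By Lemma 3, an output in $\mathcal H$ has depth $h$ with $hL\ge N$. By (2), $h\ge r+1$. Starting at this output, repeatedly move to a deepest earlier center within distance $2\ell$. Within $r+1$ moves, we either reach an earlier run or visit $r+1$ different query rounds. By (2), the distance traveled is at most $\sqrt d/20$. ∎

### 2.5 Proof of Theorem 1

Suppose the sampler uses at most $r$ rounds. Let $S=2^B$. For each string $a\in\{0,1\}^S$, simulate $S$ runs with advice $a$. There are at most $S(S+1)\le2^{3B}$ centers. Let $E_a=F_1\cap\dots\cap F_S$. By Lemma 5,
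$$\sum_a\mathbb P(E_a)\le2^S\,100^{-S}. \tag{6}$$

Now fix good coefficients, take $a=a(f)$, and condition on the first $i-1$ runs. Remove from $\mathcal H$ the balls of radius $\sqrt d/20$ around their centers. By Lemma 2, the remaining set has $\nu_f$-measure at least $0.99-2^{3B}e^{-d}\ge3/4$. The true output of run $i$ therefore lies in this set with probability at least $1/4$ over its seed.

Whenever this happens, $F_i$ must occur. Otherwise Lemma 5 would give $r+1$ query rounds. Hence, for all good coefficients,
$$\sum_a\mathbb P(E_a\mid\text{coefficients})\ge4^{-S}.$$
Taking expectations gives $\sum_a\mathbb P(E_a)\ge0.9\cdot4^{-S}$, which contradicts (6). ∎

## 3 Many samples and convex bodies

### 3.1 The cost per sample

An algorithm that produces many samples can interleave its work on them and retain exact oracle answers. This is not an instance of finite advice, but Lemma 5 still applies.

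**Theorem 2.** *Let $\kappa,d,B,r$ be as in Theorem 1, and let $1\le K\le2^B$. Suppose an algorithm without advice outputs $K$ points whose joint law is within TV distance $\frac12$ of $\nu_f^{\otimes K}$, for every $f\in\mathcal F(d,\kappa)$. Then it makes at least $Kr/2$ queries.*

*Proof.* Assume $r\ge1$ and that the algorithm makes fewer than $Kr/2$ queries. Simulate one run, with each query in its own round. There are at most $2^{3B}$ centers.

Fix good coefficients. Under $\nu_f^{\otimes K}$, with probability at least $1-0.02-K^2e^{-d}\ge0.97$, at least half of the points lie in $\mathcal H$ and all pairwise distances exceed $\sqrt d/10$. The true outputs have this property with probability at least $0.47$.

Since $0.9\cdot0.47>1/100$, there is an outcome in which the coefficients are good, the outputs have this property, and $F_1$ does not occur. Lemma 5 then gives at least $K/2$ disjoint balls, each containing $r+1$ query centers. This is a contradiction. ∎

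### 3.2 Convex bodies

**Corollary 2.** *There is $c''>0$ such that the following holds for all large $D$. Sampling within TV distance $0.4$ of the uniform distribution on a convex body in $\mathbb R^D$ requires $D^{c''}$ rounds of membership or separation queries, even with $2^{D^{c''}}$ bits of advice and $2^{D^{c''}}$ queries.*

*Proof.* Let $d=\lfloor D^{1/7}\rfloor$ and $p=(D-d)/2\ge d^6/2$. Given $f\in\mathcal F(d,\kappa)$ with $\kappa\le d$, use one query to find its minimizer $x^*$ and minimum value. Put $u=f-f(x^*)$ and
$$\mathcal K=\{(x,y)\in\mathbb R^d\times\mathbb R^{D-d}:u(x)+\|y\|^2/2\le p\}.$$
This body lies between the balls of radii $\sqrt{2p/\kappa}$ and $\sqrt{2p}$ about $(x^*,0)$. Each membership or separation query costs one query to $f$.

The $x$-marginal of the uniform distribution on $\mathcal K$ is proportional to $w\,\nu_f$, where $w=e^u(1-u/p)_+^p$ satisfies $(1-u^2/p)_+\le w\le1$. By (G4) below, $\mathbb E_{\nu_f}u\le\kappa d/2$. Thus $u\le100d^2$ with probability at least $0.995$, and $\mathbb E_{\nu_f}w\ge0.99$ for large $d$. The marginal is therefore within TV distance $0.01$ of $\nu_f$. Now apply Corollary 1. ∎

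## 4 A review of Gaussian and convex estimates

We use Hoeffding's inequality and the following facts. See [V18] for (G1) and (G2).

**(G1)** A centered Gaussian exceeds $t$ standard deviations in magnitude with probability at most $2e^{-t^2/2}$. A $p\times p'$ matrix of independent standard Gaussians has norm greater than $\sqrt p+\sqrt{p'}+t$ with probability at most $e^{-t^2/2}$.

**(G2)** For $\epsilon\le1$, the unit ball and unit sphere in $\mathbb R^p$ have $\epsilon$-nets of size at most $(3/\epsilon)^p$. The operator norm of a matrix is at most twice the largest magnitude of its bilinear form on $\frac14$-nets of the spheres. For symmetric matrices, the quadratic form suffices.

**(G3)** Let $(Y_i,Y_i')$ be independent pairs of jointly Gaussian standard variables, with correlations in $[0,\epsilon]$. Gaussian hypercontractivity [N73] gives
$$\mathbb E[W(Y)W(Y')]\le\big(\mathbb E\,W(Y)^{1+\epsilon}\big)^{2/(1+\epsilon)}\qquad\text{for every }W\ge0.$$

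**(G4)** If $V$ is smooth and $1$-strongly convex on $\mathbb R^p$ with minimizer $y^*$, and $Y$ has density proportional to $e^{-V}$, then $\mathbb E\|Y-y^*\|^2\le\mathbb E\langle\nabla V(Y),Y-y^*\rangle=p$.

**(G5)** Proximal maps of closed convex functions are monotone and $1$-Lipschitz. Thus $J(\xi)=\mathrm{prox}_{q/2}(\xi/2)$ is monotone and $\frac12$-Lipschitz. If $f_m$ is convex, the minimizer $x$ of $f_m+q$ satisfies
$$x=J(-\nabla P_m(x)). \tag{7}$$
For good coefficients, it follows that $\|x-x^0\|\le R/2$.

## 5 Proofs for Section 2

### 5.1 Proof of Lemma 1

Take all entries independent with law $\mathcal N(0,1/d)$. By (G1), all the matrices have norm at most $3$, except with probability $ne^{-d/2}$.

Fix a unit vector $u$. We have $\mathbb E\|\Pi_bu\|^4=B(B+2)/d^2\le3B^2/d^2$. Apply Hoeffding's inequality to $\min\{\|\Pi_bu\|^4,81\}$. Since $n\ge d^{30}$, the average of these variables exceeds $3B^2/d^2+1/(2d^2)$ with probability at most $e^{-d^2}$.

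Also, $\mathbb P(\|\Pi_bu\|_\infty\le2\delta/\sqrt d)\le(2\delta)^B=2^{-32B}$. The probability that this happens for $d^2$ different blocks is at most $(n2^{-32B})^{d^2}\le e^{-d^2}$.

Take a union bound over a $d^{-3}$-net of the sphere. Moving $u$ by $d^{-3}$ changes $\|\Pi_bu\|^4$ by at most $324d^{-3}\le1/(2d^2)$. It changes $\|\Pi_bu\|_\infty$ by at most $3d^{-3}\le\delta/\sqrt d$. Thus all the claims hold with positive probability. ∎

### 5.2 The fields at a fixed point

The functions $\cos^6\alpha$ and $\cos^4\alpha\sin^2\alpha$ are linear combinations of $1,\cos2\alpha,\cos4\alpha,\cos6\alpha$, with constant terms $5/16$ and $1/16$. Summing over four consecutive shifts by $\pi/4$ cancels the nonconstant terms. Hence, for all $u$,
$$\sum_{k\in\mathbb Z}\chi(u-k)^2=1,\qquad\sum_{k\in\mathbb Z}(\chi\chi')(u-k)=0,\qquad\sum_{k\in\mathbb Z}\chi'(u-k)^2=c_\chi:=\frac{9\pi^2}{80}<2.$$
The middle identity is the derivative of the first. Taking products over coordinates gives
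$$\sum_k\varphi_{b,k}^2=1,\qquad\sum_k\nabla\varphi_{b,k}\nabla\varphi_{b,k}^\top=c_\chi\Lambda^2\Pi_b^\top\Pi_b. \tag{8}$$
Each second partial derivative of $\prod_i\chi(v_i-k_i)$ has $\ell^2$ norm $O(1)$ as a sequence in $k$. By the triangle inequality,
$$\Big(\sum_k(u^\top\nabla^2\varphi_{b,k}u)^2\Big)^{1/2}=O(\Lambda^2\|\Pi_bu\|_1^2)=O(B\Lambda^2\|\Pi_bu\|^2).$$

With Lemma 1, we obtain the following at every fixed point $x$.

* The $2N$ variables $s_j(x)$ and $Mt_j(x)$ are independent standard Gaussians.
* The $2N$ vectors $\nabla s_j(x)$ and $\nabla t_j(x)$ are independent with the **same** law $\mathcal N(0,\Gamma)$, where
$$\Gamma=\frac{c_\chi M^2}n\sum_b\Pi_b^\top\Pi_b,\qquad\|\Gamma\|\le\frac{4M^2B}d\le\frac\kappa d. \tag{9}$$
* Every second derivative of $s_j$ or $t_j$ along a unit vector is a centered Gaussian with standard deviation at most $\kappa^{O(1)}/d$.

### 5.3 Proof of Lemma 2

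**Part 1.** At most $2^{O(B^2)}\le e^d$ coefficients are active in the ball of radius $3d^2$. By (G1), they are all at most $d$ in magnitude, except with probability $e^{-d}$. On this event, the fields and their first two derivatives are $2^{O(B)}$-Lipschitz on the ball.

It therefore suffices, up to an additive error $1/d$, to bound them on a net of size $e^{O(dB)}$. Take also $\frac14$-nets of the spheres in $\mathbb R^d$ and $\mathbb R^{2N}$. Except with probability $e^{-d}$, all the resulting Gaussian variables are within $O(\sqrt{dB})$ standard deviations of zero. By Section 5.2 and (G2), the values are $O(\sqrt{dB})\le d$, the Jacobian has norm $O(MB)$, and the Hessians have norm at most $\kappa^{O(1)}/\sqrt d$.

**Part 2.** Assume part 1. On the support of $\omega$, the sum in (5) is at most $\kappa^{O(1)}d$, and its gradient has norm at most $\kappa^{O(1)}$. Therefore, for $m\le N$,
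$$\nabla P_m=\omega M\sum_{j\le m}\rho'(Mz_j)\nabla z_j+O(\kappa^{O(1)}/d), \tag{10}$$
$$\nabla^2P_m=\omega M^2\sum_{j\le m}\rho''(Mz_j)\nabla z_j\nabla z_j^\top+O(\kappa^{O(1)}/\sqrt d).$$
The first formula gives the bound $R$. In the second, the main term is positive semidefinite with norm $O(M^4B^2)$, which is at most $\kappa/2$ for small $c_1$. The error has norm at most $1$. Adding $2I$ proves $f_m\in\mathcal F(d,\kappa)$.

**Part 3.** Let $\gamma=\mathcal N(0,I/2)$, and set
$$W(x)=\exp\Big(-\sum_{j=1}^N\rho(Mz_j(x))\Big)\le1,\qquad Z=\int W\,d\gamma.$$
The mean $\bar Z=\mathbb EW(x)$ does not depend on $x$. By Jensen's inequality, $\bar Z\ge\exp(-\kappa^{O(1)})$.

Weight the law of $(s_j(x),Mt_j(x))_{j=1}^N$ by $W(x)/\bar Z$. The result is a probability distribution on $(s,v)\in\mathbb R^{2N}$ with the $1$-strongly convex potential
$$\frac12\|s\|^2+\frac12\|v\|^2+\sum_{j=1}^N\rho\big(M(s_{j-1}-s_j-7\kappa)-v_j\big).$$
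Its minimizer is $s_j=\sigma_j$, $v_j=\tau_j$. Indeed, by (4), the $j$-th argument of $\rho$ at this point is $\tau_j+1$, where $\rho'=\tau_j$. The partial derivatives are therefore $\tau_j-\tau_j=0$ and $\sigma_j-M\tau_j+M\tau_{j+1}=0$. Since $\sigma_N=3\kappa$, (G4) and Markov's inequality give
$$\mathbb E\int W\,\mathbf 1\{s_N<2\kappa\}\,d\gamma\le\frac{2N}{\kappa^2}\bar Z\le\frac2\kappa\bar Z. \tag{11}$$

We next show that $Z$ is close to $\bar Z$. The density of $\gamma$ is at most $\pi^{-d/2}$. By the formula for the volume of a ball, any ball of radius $\sqrt d/10$ has $\gamma$-measure at most
$$(2e/100)^{d/2}\le e^{-1.4d}. \tag{12}$$
This bounds the contribution to $\mathbb EZ^2$ from pairs with $\|x-x'\|<\ell$. For the other pairs, (3) and (8) show that each field has correlation in $[0,d^2/n]\subseteq[0,1/d]$ between $x$ and $x'$. By (G3) and $W\le1$,
$$\mathbb EZ^2\le\bar Z^{2/(1+1/d)}+e^{-1.4d}\le\bar Z^2\big(1+\kappa^{O(1)}/d\big).$$
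By Chebyshev's inequality and (11), with probability at least $0.95$ we have both
$$Z\ge\bar Z/2,\qquad\int W\,\mathbf 1\{s_N<2\kappa\}\,d\gamma\le\bar Z/\sqrt\kappa.$$

Finally, $W\le e^{-P_N}\le1$, and $W=e^{-P_N}$ for $\|x\|\le d^2$. Since $\gamma(\|x\|>d^2)\le e^{-d}$,
$$\nu_f(\mathcal H^c)\le2/\sqrt\kappa+2e^{-d}/\bar Z\le0.01.$$
Moreover $\nu_f\le2\gamma/\bar Z$, so (12) gives the bound on balls. ∎

### 5.4 Proof of Lemma 3

**Fresh fields.** For $j>m$, form $\hat s_j,\hat t_j$ from $s_j,t_j$ by replacing every revealed coefficient with a new independent standard Gaussian. These replacements are the auxiliary randomness. Condition on the history and on the first $m$ layers. The hatted fields are then independent and have their original laws.

List the vectors $\nabla\hat s_j(x^0),\nabla\hat t_j(x^0)$ for $j>m$ as $w_1,\dots,w_{2(N-m)}$. By (9), they are independent with law $\mathcal N(0,\Gamma)$.

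**Regression.** Let $\mathcal G$ be the set of $\beta\in[0,M(H+1)]^N$ whose entries are multiples of $1/d$. Then $|\mathcal G|\le d^{2N}\le e^{\kappa^2}$. Fix $\beta\in\mathcal G$, set $\beta_{N+1}=0$, and define
$$\xi_0=\sum_{j\le m}\big[(\beta_j-\beta_{j+1})\nabla s_j(x^0)+\beta_j\nabla t_j(x^0)\big],$$
$$\xi_1=\sum_{j>m}\big[(\beta_j-\beta_{j+1})\nabla\hat s_j(x^0)+\beta_j\nabla\hat t_j(x^0)\big]=\sum_i\alpha_iw_i.$$
Here $\alpha$ lists the scalar coefficients in the second sum. Put
$$\Delta_0=J(\xi_0)-J(0),\qquad\Delta_1=J(\xi_0+\xi_1)-J(\xi_0).$$
If $\alpha\ne0$, define
$$w_i^\perp=w_i-\frac{\alpha_i}{\|\alpha\|^2}\xi_1,\qquad\lambda=\frac{\langle\xi_1,\Delta_1\rangle}{\|\alpha\|^2}.$$
If $\alpha=0$, take $w_i^\perp=w_i$ and $\lambda=0$. Since $J$ is monotone, $\lambda\ge0$. In either case,
$$\langle w_i,\Delta_0+\Delta_1\rangle=\lambda\alpha_i+\langle w_i,\Delta_0\rangle+\langle w_i^\perp,\Delta_1\rangle. \tag{13}$$

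Under our conditioning, $\Delta_0$ is fixed and $\Delta_1$ is a function of $\xi_1$. Because the $w_i$ have a common covariance, $w_i^\perp$ is independent of $\xi_1$. Its covariance is at most $\Gamma$. By (G1) and (9), each of the inequalities
$$|\langle w_i,\Delta_0\rangle|\le d^{-1/4}\|\Delta_0\|,\qquad|\langle w_i^\perp,\Delta_1\rangle|\le d^{-1/4}\|\Delta_1\| \tag{14}$$
fails with probability at most $2\exp(-\sqrt d/(2\kappa))$.

**The exceptional event.** Call the query exceptional if any of the following occurs.

* A replacement coefficient active at $x^0$ exceeds $d$ in magnitude.
* Some $|\hat s_j(x^0)|$ or $|\hat t_j(x^0)|$ exceeds $\kappa$.
* An inequality in (14) fails for some $i$ and some $\beta\in\mathcal G$.

The total probability is at most
$$4Nn4^Be^{-d^2/2}+4Ne^{-\kappa^2/2}+8Ne^{\kappa^2-\sqrt d/(2\kappa)}\le e^{-\kappa}.$$
The event involves only the history and the original and replacement coefficients active at $x^0$. This proves claims 1 and 2.

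The rest of the proof is deterministic. Assume the coefficients are good and the query is not exceptional. If $\|x^0\|\ge2d^2$, then every $P_j$ vanishes to second order at $x^0$. All the oracles then return the same answer at $x^0$, and $x^0\notin\mathcal H$. So assume $\|x^0\|<2d^2$.

**Comparison with the fresh fields.** By (3), the replaced coefficients active at $x^0$ lie in at most $2^{5B}d^2$ blocks. Each of them changes by at most $2d$. By (8) and Cauchy–Schwarz, both $\sum_k|\varphi_{b,k}|$ and $\sum_k\|\nabla\varphi_{b,k}\|$ are at most $2^Bd$. Thus the values and gradients of the true and hatted fields at $x^0$ differ by at most
$$\frac{2^{5B}d^2\cdot2d\cdot2^Bd}{\sqrt n}\le\frac1d. \tag{15}$$
In particular $s_N(x^0)\le\kappa+1/d$, so $x^0\notin\mathcal H$.

**Linearization.** Let $x$ minimize $f+q$. By (G5), $\|x-x^0\|\le R/2$. Obtain $\beta\in\mathcal G$ by rounding each number $M\omega(x)\rho'(Mz_j(x))$ down to a multiple of $1/d$. Then
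$$\beta_j>0\quad\Longrightarrow\quad z_j(x)>0. \tag{16}$$

By Lemma 2, the field gradients change by at most $\kappa^{O(1)}/\sqrt d$ between $x^0$ and $x$. Together with (10) and (15), this gives
$$-\nabla P_N(x)=\xi_0+\xi_1+O(\kappa^{O(1)}/\sqrt d).$$
By (7),
$$x-x^0=\Delta_0+\Delta_1+O(\kappa^{O(1)}/\sqrt d).$$
The vectors $w_i,\Delta_0,\Delta_1$ all have norm at most $\kappa^{O(1)}$. Set $y_j=\lambda\beta_j\ge0$. Taylor's formula at $x^0$, together with (13)–(15), gives for all $j>m$
$$|s_j(x)-(y_j-y_{j+1})|\le2\kappa,\qquad|t_j(x)-y_j|\le2\kappa. \tag{17}$$

**Geometric decay.** For $m+2\le j\le N$, substituting (17) into (5) gives
$$z_j(x)\le y_{j-1}-3y_j+y_{j+1}-\kappa. \tag{18}$$
If $y_j>0$, then (16) and (18) imply $3y_j\le y_{j-1}+y_{j+1}$. This inequality also holds if $y_j=0$. Starting from $y_{N+1}=0$, backward induction gives
$$y_j\le y_{j-1}/2\qquad(m+2\le j\le N).$$

By (17) and the gradient bound,
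$$y_{m+1}\le2\kappa+|t_{m+1}(x^0)|+O(MBR)\le\kappa^{O(1)}.$$
So for a suitable positive integer $L=O(\log\kappa)$, we have $y_j\le1$ for all $j\ge m+L$. By (18), $z_j(x)\le2-\kappa<0$ for all $j>m+L$.

Hence $f=f_{m+L}$ in a neighborhood of $x$. The point $x$ is then a local minimizer of the strongly convex function $f_{m+L}+q$, so it is the unique global minimizer. The two oracle answers agree. ∎

### 5.5 Proof of Lemma 4

Starting at $p_0=x^0$, run the proximal gradient iteration
$$p_{i+1}=\mathrm{prox}_{q/\kappa}\big(p_i-\nabla f_m(p_i)/\kappa\big),\qquad0\le i<d,$$
and make a probe of level $m$ at each of $p_0,\dots,p_d$. If an iterate is farther than $R$ from $x^0$, stop before probing it and return a default answer.

The last probe determines $f_m$ on the closed ball of radius $1/d$ about $p_d$. If $f_m$ is strongly convex there, return the minimizer of $f_m+q$ over this ball, with the value and derivatives of $f_m$. Otherwise return a default answer.

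Suppose the coefficients are good, and let $x$ minimize $f_m+q$. The iteration fixes $x$ and is a contraction with factor $1-1/\kappa$. Since $\|p_0-x\|\le R/2$, every iterate is within $R$ of $x^0$. Also $\|p_d-x\|\le Re^{-d/\kappa}<1/d$. The procedure therefore returns the exact answer. ∎

## 6 Discussion

We have shown that the polynomial cost of log-concave sampling is not merely the cost of learning the target once. It persists with superpolynomial advice and exact convex optimization, and it must be paid again for each independent sample.

The exponents remain open. We prove $\kappa^{1/4}$, whereas $\sqrt\kappa$ is known for gradient queries without advice [C+23]. In our construction, the condition number pays a factor $M^2$ for a chain that takes about $M$ rounds to discover. It pays another factor $M^2$ for fields that take about $M$ rounds to track. We do not know whether advice can actually reduce the complexity below $\sqrt\kappa$. We have also not optimized $C$, so our exponent in $d$ is small.

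The hard targets have long descriptions, as they must, since otherwise the advice could contain $f$. It would be interesting to find a computational version of Theorem 1 for potentials with short descriptions, and to identify natural classes on which learned preconditioners provably remove the dependence on $\kappa$.
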